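\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wh}{\widehat{\mathbf{W}}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Madd}{M_{\mathrm{add}}}
\newcommand{\Mrow}{M_{\mathrm{row}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lbar}{\overline{\mathcal{L}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Limits of Flatness Regularization for Deep Matrix\\
Factorization with Uncentered Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
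Gatmiry et al.\ showed that, under the Restricted Isometry Property, minimizing the trace of the Hessian of a deep linear network approximately minimizes the nuclear norm of its end-to-end matrix, whatever the depth. We determine how much of this survives when the measurements have nonzero mean. With $0/1$ entries in place of $\pm1$ entries, nuclear norm minimization still recovers every $d\times d$ matrix of bounded rank from $O(d)$ measurements. The flattest interpolator of depth $L$ instead has sample complexity $\Theta(d^2)$ on a rank-two target, $\Theta(d^{1+1/(L-1)})$ on a rank-one target, and $\Theta(d^{2-1/(L-1)})$ on every bounded-rank target with entries in a fixed positive interval. So, for a single distribution, flatness can lose its entire advantage over $\ell_2$ regression, and each extra layer can help or hurt by a power of $d$. For entries of unit variance and mean $\mu$, we find the worst-case sample complexity, which depends on the parity of $L$. The $O(d/n)$ guarantee persists exactly when $\mu=O(d^{-1/2})$ at depth two, and exactly when $\mu=O(1/d)$ at larger depths. The main tool is a transfer-matrix formula for the induced regularizer.
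\end{abstract}

\section{Introduction}

Once it fits the training data, SGD with label noise drifts toward parameters at which the Hessian of the loss has small trace \cite{blanc,damian,li}. Whether such parameters generalize is a separate question. Gatmiry et al.\ \cite{gatmiry} gave a positive answer for deep linear networks whose measurements satisfy the Restricted Isometry Property (RIP). At every depth $L\ge2$, the trace then acts on the end-to-end matrix like a power of the nuclear norm. As a result, a $d\times d$ matrix of bounded rank is learned from about $d$ measurements, where $\ell_2$ regression needs order $d^2$. They asked what happens beyond RIP.

We answer this for measurements with nonzero mean. Their second moment differs from the identity in only one of $d^2$ directions, and nuclear norm minimization keeps its guarantee. For flatness, both the linear sample complexity and its independence of depth fail by polynomial factors, and we find the exponents.

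\paragraph{Deep Matrix Factorization.}
The parameters are $\W=(W_1,\dots,W_L)$, where $L\ge2$, $W_j\in\R^{d_j\times d_{j-1}}$, $d_0=d_L=d\ge2$, and all $d_j\ge d$. The end-to-end matrix is $E(\W)=W_L\cdots W_1$. A target $M^*$ produces labels $b_i=\inner{A_i}{M^*}$, and the training loss is
\[
\cL(\W)=\frac1n\sum_{i=1}^n\big(\inner{A_i}{E(\W)}-b_i\big)^2 .
\]

\paragraph{Uncentered Measurements.}
Let $u=(1,\dots,1)^\top/\sqrt d$ and $0<\theta\le d$. We take
\begin{equation}\label{eq:model}
A_i=G_i+\theta uu^\top ,
\end{equation}
where all entries of $G_1,\dots,G_n$ are independent, with mean zero, variance one, and subgaussian norm bounded by an absolute constant. Each entry of $A_i$ has mean $\mu=\theta/d$. If $\theta=d$ and $G_i$ consists of random signs, then $A_i$ is twice a uniformly random $0/1$ matrix. The factor two changes none of the estimators below. The population loss of $M$ is
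\[
\Lbar(M)=\mathbb E\inner{A}{M-M^*}^2=\norm{M-M^*}_\theta^2,
\qquad \norm{X}_\theta^2\triangleq\norm X_F^2+\theta^2(u^\top Xu)^2 .
\]
The best constant predictor has loss $\norm{M^*}_F^2$, the variance of a label.

\paragraph{Flattest Interpolating Solution.}
A \emph{flattest interpolator} $\Wh$ minimizes $\tr[\nabla^2\cL(\W)]$ subject to $\cL(\W)=0$. We write $\Mh=E(\Wh)$. Every statement about $\Mh$ holds for all flattest interpolators.

\subsection{Main Results}

Throughout, $c$ and $C$ are positive constants, absolute unless stated otherwise, and $n\ge Cd$. All results hold on one event of probability at least $1-5e^{-d}$, described in Lemma~\ref{lem:event}. On this event a flattest interpolator exists, and nuclear norm minimization exactly recovers every target of rank $r$ once $n\ge Crd$ (Appendix~\ref{app:other}).

\begin{definition}[Induced regularizer, following \cite{gatmiry}]
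For $M\in\R^{d\times d}$, let $F(M)=\inf\{\frac12\tr[\nabla^2\cL(\W)]:E(\W)=M\}$.
\end{definition}

Our first result expresses $F$ through a power of a $2\times2$ matrix. Define
\begin{equation}\label{eq:K}
K(M)=\begin{pmatrix}\norm M_*^2&\theta\norm{Mu}^2\\ \theta\norm{M^\top u}^2&\theta^2(u^\top Mu)^2\end{pmatrix},
\quad e=\begin{pmatrix}1\\ \theta/d\end{pmatrix},
\quad \Gamma_L(M)=\big(e^\top K(M)^{L-1}e\big)^{\frac1{L-1}} .
\end{equation}

\begin{theorem}[Induced regularizer]\label{thm:F}
For every $L\ge2$ and every $M\in\R^{d\times d}$,
\[
\tfrac12\,L\,d^{2/L}\,\Gamma_L(M)^{1-1/L}\le F(M)\le 32\,L\,d^{2/L}\,\Gamma_L(M)^{1-1/L}.
\]
\end{theorem}

Setting $\theta=0$ gives $\Gamma_L(M)=\norm M_*^2$, in agreement with \cite{gatmiry}. For $\theta>0$, the function $\Gamma_L$ depends on the depth. We state the consequences as matching lower and upper bounds.

\begin{definition}[Threshold]\label{def:threshold}
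A target $M^*$ has \emph{threshold} $N$ if
\begin{enumerate}
\item[(i)] $\Lbar(\Mh)\ge\frac14\norm{M^*}_F^2$ whenever $Cd\le n\le cN$, and
\item[(ii)] $\Lbar(\Mh)\le C\frac Nn\norm{M^*}_F^2$ whenever $n\ge CN$.
\end{enumerate}
\end{definition}

Fix any unit vector $a\perp u$, and set
\[
\Madd=\frac{au^\top+ua^\top}{\sqrt2},\qquad \Mrow=au^\top .
\]
Both have Frobenius norm one. The entries of $\Madd$ are proportional to $a_k+a_l$, and each row of $\Mrow$ is constant.

\begin{theorem}[Worst-case sample complexity]\label{thm:worst}
Let $L\ge2$ and $1\le\theta\le d$, and put
\[
\gamma_L=\begin{cases}\theta,&L\text{ odd},\\ \big(\theta^{L-2}+\theta^L/d\big)^{1/(L-1)},&L\text{ even}.\end{cases}
\]
\begin{enumerate}
\item Every target satisfies $\Lbar(\Mh)\le C\frac{d\gamma_L}{n}\big(\norm{M^*}_*^2+\theta^2(u^\top M^*u)^2\big)$.
\item The target $\Madd$ has threshold $d\gamma_L$.
\item If $\theta=d$, then $\Madd$ has threshold $d^2$ at every depth. Moreover, for this target $\Lbar(\Mh)\ge1-C^L\sqrt n/d$ whenever $Cd\le n\le cd^2$.
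\end{enumerate}
\end{theorem}

For rank $r$, the last factor in part 1 is at most $r\,\mathbb E b_i^2$. So $d\gamma_L$ is the worst-case sample complexity over targets of bounded rank, when error is measured relative to $\mathbb Eb_i^2$. By part 3, at fixed depth and with $Cd\le n=o(d^2)$ binary measurements, the flattest interpolator is asymptotically no better than predicting zero. At $\theta=\sqrt d$, the thresholds for $L=2,3,4,5,6$ are $d,\ d^{3/2},\ d^{4/3},\ d^{3/2},\ d^{7/5}$.

We can now say how far the $d/n$ rate of \cite[Theorem 3]{gatmiry} extends.

\begin{corollary}[Tolerable mean]\label{cor:mean}
Fix $L$ and let $d\to\infty$. The bound $\Lbar(\Mh)=O(\frac dn\norm{M^*}_*^2)$ holds uniformly over targets and $n\ge Cd$ if and only if $\mu=O(d^{-1/2})$ when $L=2$, and if and only if $\mu=O(1/d)$ when $L\ge3$.
\end{corollary}

For binary measurements the worst case is the same at all depths. On individual targets, however, depth changes the exponent, and it does so in both directions.

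\begin{theorem}[Depth helps]\label{thm:helps}
Let $\theta=d$ and $L\ge2$. The target $\Mrow$ has threshold $d^{1+1/(L-1)}$.
\end{theorem}

The constants do not depend on $L$. Hence depth of order $\log d$ is necessary and sufficient for this threshold to be $O(d)$.

\begin{theorem}[Depth hurts]\label{thm:hurts}
Let $\theta=d$, $L\ge2$ and $\rho\ge1$, and let the constants depend on $L$ and $\rho$. Every nonzero target with $\norm{M^*}_*\le\rho\,u^\top M^*u$ has threshold $N=d^{2-1/(L-1)}$. If $L\ge3$ and $Cd\le n\le cN$, then in fact
\[
\Lbar(\Mh)\ge c\,(N/n)^{\frac{L-1}{L-2}}\,\norm{M^*}_F^2 .
\]
\end{theorem}

The hypothesis holds with $\rho=\sqrt{r\kappa}$ for every nonnegative rank-$r$ matrix whose largest entry is at most $\kappa$ times its average entry $\bar m$. Indeed, $u^\top M^*u=d\bar m$ and $\norm{M^*}_F^2\le\kappa d^2\bar m^2$. It therefore covers all bounded-rank matrices with entries in $[1,5]$, for example. Two layers learn these from $O(d)$ measurements. Three layers do worse than the best constant predictor until $n$ reaches order $d^{3/2}$.

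\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
Target & Nuclear norm & $L=2$ & $L=3$ & Depth $L$ & Theorem\\
\midrule
$\Madd$ & $O(d)$ & $d^2$ & $d^2$ & $d^2$ & \ref{thm:worst}\\
$\Mrow$ & $O(d)$ & $d^2$ & $d^{3/2}$ & $d^{1+1/(L-1)}$ & \ref{thm:helps}\\
Rank $O(1)$, entries in $[1,5]$ & $O(d)$ & $d$ & $d^{3/2}$ & $d^{2-1/(L-1)}$ & \ref{thm:hurts}\\
\bottomrule
\end{tabular}
\caption{\small Sample complexity of nuclear norm minimization and thresholds of the flattest interpolator for $0/1$ measurements. With $\pm1$ measurements, $O(d)$ samples give small constant relative error in every cell \cite{gatmiry}.}
\end{table}

\section{Related Work}

\paragraph{Flatness in Matrix Factorization.}
The closest works are \cite{ding} and \cite{gatmiry}. Ding et al.\ \cite{ding} identify the depth-two regularizer with a weighted nuclear norm, and prove exact recovery in several models where the weights are well conditioned. The case $L=2$ of Theorem~\ref{thm:F} can also be derived from their formula. Gatmiry et al.\ \cite{gatmiry} treat arbitrary depth in two settings: RIP, and a single measurement. Their single-measurement formula already shows that the regularizer can differ from the nuclear norm, but gives no sample complexity lower bound. Under \eqref{eq:model}, the trace is a sum of one term of each kind, and the two must be minimized over the same weights. We reuse the AM--GM step from their Lemma 4 and the product identity behind their Theorem 7.

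More recently, St\'ephanovitch and Stromme \cite{stephanovitch} proved that label noise SGD recovers the target at depth two from centered Gaussian measurements. Their experiments suggest a benefit from depth, and they ask for its effect to be quantified. Our results concern the minimizers of the trace and do not address the dynamics.

\paragraph{Uncentered Data.}
It has long been known that an input mean creates an outlying Hessian eigenvalue \cite{lecun}. For diagonal linear networks, Nacson et al.\ \cite{nacson} show that on uncentered data a large step size, which limits the top eigenvalue, promotes sparsity. In our setting the mean works against the low-rank bias.

\paragraph{Other Results on Flat Minima.}
Wen et al.\ \cite{wen} construct flattest two-layer ReLU networks that memorize the data, and show that this depends on the architecture. We keep the architecture of the positive results and change only the mean. Another line of work computes the top Hessian eigenvalue at the minima of linear networks \cite{mulayoff,kamber}, most recently its least value for any input covariance \cite{minimal}. It compares factorizations of a given predictor, whereas we ask which interpolating predictor is selected.

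\section{Preliminaries}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm of a vector, and $\norm\cdot_2$, $\norm\cdot_F$, $\norm\cdot_*$ for the spectral, Frobenius and nuclear norms of a matrix. The symbol $\le$ between vectors or matrices is entrywise. We often use $\norm{YX}_*\le\norm Y_F\norm X_F$. Let $\bar G=\frac1n\sum_iG_i$ and $\bar A=\bar G+\theta uu^\top$, and define
\[
V(X)=\frac1n\sum_i\inner{G_i-\bar G}{X}^2,\qquad
Q(X)=\frac1n\sum_i\inner{A_i}{X}^2=\inner{\bar A}{X}^2+V(X).
\]

\paragraph{Factor Systems.}
A \emph{factor system} for $M$ is a list of factorizations $M=Y_jX_j$, $1\le j\le L-1$, with arbitrary inner dimensions. We always set $X_0=Y_L=I_d$. A network gives the system $X_j=W_j\cdots W_1$, $Y_j=W_L\cdots W_{j+1}$. For a positive semidefinite quadratic form $q$ on $\R^{d\times d}$, the \emph{$q$-cost} of a system is
\[
\sum_{j=1}^L\sum_{k,l}q\big((Y_j)_{:k}(X_{j-1})_{l:}\big).
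\]
Let $T$, $\overline T$, $R$ and $T_A$ be the costs for $Q$, $\norm\cdot_\theta^2$, $\norm\cdot_F^2$ and $\inner A\cdot^2$, respectively. Thus
\[
R=\sum_{j=1}^L\norm{Y_j}_F^2\norm{X_{j-1}}_F^2,\qquad
T_A=\sum_{j=1}^L\norm{Y_j^\top AX_{j-1}^\top}_F^2,\qquad
\overline T=R+\theta^2T_{uu^\top}.
\]
The matrix $E(\W)$ is affine in the $(k,l)$ entry of $W_j$, with derivative $(Y_j)_{:k}(X_{j-1})_{l:}$. Hence $\tr[\nabla^2\cL(\W)]=2T(\W)$ for every $\W$.

The next two lemmas are proved in the appendix. The first lets us choose the $L-1$ factorizations separately.

\begin{lemma}\label{lem:glue}
For every factor system of $M$, there is a network with $E(\W)=M$ whose $q$-cost is no larger, for every positive semidefinite $q$.
\end{lemma}

\begin{lemma}\label{lem:event}
There are absolute constants $C_0,c_0>0$ such that, for $n\ge d$ and $\delta\triangleq C_0\sqrt{d/n}$, the following hold with probability at least $1-5e^{-d}$.
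\begin{enumerate}
\item[(a)] $\norm{\bar G}_2\le\delta$, and for all $X$,
\[
\big|V(X)^{1/2}-\norm X_F\big|\le\delta\norm X_*,\qquad
\big|Q(X)^{1/2}-\norm X_\theta\big|\le\delta\norm X_* .
\]
\item[(b)] If $n\le c_0d^2$, then for every $b\in\R^n$ there is a matrix $Z$ with $Zu=Z^\top u=0$, $\inner{A_i}Z=b_i$ for all $i$, and $\norm Z_*\le2\norm b/\sqrt d$.
\end{enumerate}
\end{lemma}

Part (b) is a version of the quotient property from compressed sensing \cite{wojtaszczyk,candes}. It provides a matrix that memorizes the labels and annihilates $u$ on both sides.

From now on we work on this event, and take $n\ge Cd$ with $C$ large enough that $\delta\le1/4$. A rank-one matrix has $\norm X_*=\norm X_F\le\norm X_\theta$. Applying (a) to each term of the costs shows that every factor system satisfies
\begin{align}
\tfrac12\overline T&\le T\le2\overline T,\label{eq:mult}\\
T_{\bar A}+\tfrac12R&\le T\le T_{\bar A}+2R.\label{eq:add}
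\end{align}
Also, an interpolating matrix $M$ has $Q(M-M^*)=0$, so
\begin{equation}\label{eq:kernel}
\norm{M-M^*}_\theta\le\delta\norm{M-M^*}_* .
\end{equation}

\section{Transfer-Matrix Formulation of the Induced Regularizer}

The idea is to track two numbers for each factor: its total size, and its size along $u$. For a factor system, let
\[
x_j=\big(\norm{X_j}_F^2,\ \theta\norm{X_ju}^2\big)^\top,\qquad
y_j=\big(\norm{Y_j}_F^2,\ \theta\norm{Y_j^\top u}^2\big)^\top .
\]
Then $x_0=y_L=d\,e$ and $\overline T=\sum_{j=1}^Lx_{j-1}^\top y_j$. Applying $\norm{YX}_*\le\norm Y_F\norm X_F$ to $M$, $Mu$, $u^\top M$ and $u^\top Mu$ gives
\begin{equation}\label{eq:necessary}
y_jx_j^\top\ge K(M),\qquad 1\le j\le L-1 .
\end{equation}
Up to a constant, this is the only constraint on $x_j$ and $y_j$.

\begin{lemma}\label{lem:factor}
Let $\alpha,\beta\in\R^2$ have positive entries, with $\alpha\beta^\top\ge K(M)$. There is a factorization $M=YX$ whose vectors $x,y$, defined as above, satisfy
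\[
\sum_{s=1}^2\frac{y(s)}{\alpha(s)}\le4,\qquad \sum_{s=1}^2\frac{x(s)}{\beta(s)}\le4 .
\]
\end{lemma}

\begin{proof}
Consider the $(d+1)\times d$ matrices of full column rank
\[
B=\begin{pmatrix}\alpha(1)^{-1/2}I_d\\ (\theta/\alpha(2))^{1/2}u^\top\end{pmatrix},\qquad
D=\begin{pmatrix}\beta(1)^{-1/2}I_d\\ (\theta/\beta(2))^{1/2}u^\top\end{pmatrix}.
\]
Block $(s,t)$ of $BMD^\top$ has squared nuclear norm $K(M)_{st}/(\alpha(s)\beta(t))\le1$. Hence $\norm{BMD^\top}_*\le4$. Take a compact SVD $BMD^\top=U_1\Sigma U_2^\top$, and set $Y=B^\dagger U_1\Sigma^{1/2}$ and $X^\top=D^\dagger U_2\Sigma^{1/2}$. Then $YX=M$. The columns of $U_1$ lie in the range of $B$, so $BY=U_1\Sigma^{1/2}$. Therefore $\sum_sy(s)/\alpha(s)=\norm{BY}_F^2=\tr\Sigma\le4$. The same argument applies to $DX^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
By AM--GM and \eqref{eq:necessary}, every factor system of $M$ satisfies
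\[
(\overline T/L)^L\ge x_0^\top(y_1x_1^\top)\cdots(y_{L-1}x_{L-1}^\top)y_L\ge d^2\,e^\top K(M)^{L-1}e .
\]
Together with \eqref{eq:mult}, this proves the lower bound.

For the upper bound, add $\varepsilon>0$ to every entry of $K(M)$ and call the result $K'$. Define positive vectors by $f_0=d\,e$ and $f_j=K'^\top f_{j-1}$, and let $\lambda=(f_{L-1}^\top f_0)^{1/L}$. Put
\[
\beta_j=\lambda^{-j}f_j\quad(0\le j\le L-1),\qquad
\alpha_j(s)=\lambda/\beta_{j-1}(s)\quad(1\le j\le L-1).
\]
Then $\alpha_j(s)\beta_j(t)=f_j(t)/f_{j-1}(s)\ge K'_{st}$. So Lemma~\ref{lem:factor} gives a factorization $M=Y_jX_j$ for each pair $(\alpha_j,\beta_j)$. We have $x_j\le4\beta_j$, including for $j=0$. Hence, for $1\le j\le L-1$,
\[
x_{j-1}^\top y_j\le4\beta_{j-1}^\top y_j=4\lambda\sum_s\frac{y_j(s)}{\alpha_j(s)}\le16\lambda .
\]
The last term satisfies $x_{L-1}^\top y_L\le4\beta_{L-1}^\top f_0=4\lambda$. By \eqref{eq:mult} and Lemma~\ref{lem:glue}, $F(M)\le32L\lambda$. As $\varepsilon\to0$, $\lambda$ tends to $d^{2/L}\Gamma_L(M)^{1-1/L}$.
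\end{proof}

\section{Results for Additive and Constant-Row Targets}

We prove Theorems~\ref{thm:worst} and~\ref{thm:helps} in two steps. Section~\ref{sec:compare} shows that both targets have threshold $d\,\Gamma_L(M^*)$. Section~\ref{sec:evaluate} evaluates this quantity. Both steps use the expansion over words
\begin{equation}\label{eq:words}
\Gamma_L(M)^{L-1}=\sum_{s\in\{1,2\}^L}e(s_1)\,K(M)_{s_1s_2}\cdots K(M)_{s_{L-1}s_L}\,e(s_L).
\end{equation}
All terms are nonnegative, and the word $1\cdots1$ gives $\Gamma_L(M)\ge\norm M_*^2$.

\subsection{Learning Versus Memorizing}\label{sec:compare}

\begin{lemma}\label{lem:compare}
Every target satisfies $\Lbar(\Mh)\le C\frac dn\Gamma_L(M^*)$. If $n\le c_0d^2$, then also $\Gamma_L(\Mh)\le C\norm b^2/d$.
\end{lemma}

\begin{proof}
For every interpolating $M$ we have $F(\Mh)\le F(M)$. By Theorem~\ref{thm:F},
\[
\Gamma_L(\Mh)\le64^{L/(L-1)}\Gamma_L(M)\le64^2\,\Gamma_L(M).
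\]
Taking $M=M^*$ gives $\norm{\Mh-M^*}_*\le65\,\Gamma_L(M^*)^{1/2}$, and \eqref{eq:kernel} yields the first claim. For the second, take $M=Z$ from Lemma~\ref{lem:event}(b). Only the $(1,1)$ entry of $K(Z)$ can be nonzero, so $\Gamma_L(Z)=\norm Z_*^2\le4\norm b^2/d$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Each $M^*\in\{\Madd,\Mrow\}$ has threshold $d\,\Gamma_L(M^*)$.
\end{lemma}

\begin{proof}
Part (ii) of Definition~\ref{def:threshold} follows from Lemma~\ref{lem:compare}. For part (i), compute
\begin{equation}\label{eq:twoK}
K(\Madd)=\begin{pmatrix}2&\theta/2\\ \theta/2&0\end{pmatrix},\qquad
K(\Mrow)=\begin{pmatrix}1&\theta\\0&0\end{pmatrix}.
\end{equation}
All entries are at most $d$, and there are $2^L\le4^{L-1}$ words, so $\Gamma_L(M^*)\le4d$. Thus $n\le cd\,\Gamma_L(M^*)$ implies $n\le c_0d^2$ when $c$ is small. Moreover, $\norm b^2=nQ(M^*)\le n(1+\sqrt2\delta)^2\le2n$. Lemma~\ref{lem:compare} gives
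\begin{equation}\label{eq:memorize}
\Gamma_L(\Mh)\le Cn/d .
\end{equation}

Suppose that $\norm{\Mh-M^*}_F<1/2$. Then $\norm{\Mh}_*\ge1/2$. For $\Mrow$ we also have $\norm{\Mh u}\ge1/2$. For $\Madd$, both $\norm{\Mh u}$ and $\norm{\Mh^\top u}$ are at least $1/\sqrt2-1/2>1/5$. In either case $K(\Mh)\ge K(M^*)/16$, so $\Gamma_L(\Mh)\ge\Gamma_L(M^*)/16$. For small $c$ this contradicts \eqref{eq:memorize}. Hence $\Lbar(\Mh)\ge1/4$.
\end{proof}

\subsection{Evaluating the Thresholds}\label{sec:evaluate}

\begin{proof}[Proof of Theorem~\ref{thm:helps}]
The matrix $K(\Mrow)$ is idempotent, so $\Gamma_L(\Mrow)=(1+\theta^2/d)^{1/(L-1)}$. At $\theta=d$, this is within a factor two of $d^{1/(L-1)}$. Apply Lemma~\ref{lem:threshold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Give a word $s$ the weight $w(s)=e(s_1)e(s_L)\theta^{k(s)}$, where $k(s)$ counts the indices $j$ with $s_j\ne s_{j+1}$. We claim that $w(s)\le\gamma_L^{L-1}$. For odd $L$ this follows from $k(s)\le L-1$. For even $L$, a word that starts and ends with $1$ has an even number of switches, so its weight is at most $\theta^{L-2}$. Any other word has weight at most $(\theta/d)\theta^{L-1}$. This proves the claim.

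Let $\sigma^2=\norm{M^*}_*^2+\theta^2(u^\top M^*u)^2$. Since $K(M^*)\le\sigma^2\left(\begin{smallmatrix}1&\theta\\ \theta&1\end{smallmatrix}\right)$, the expansion \eqref{eq:words} gives $\Gamma_L(M^*)\le4\gamma_L\sigma^2$. Part 1 now follows from Lemma~\ref{lem:compare}.

By \eqref{eq:twoK}, a word without two consecutive $2$'s contributes at least $2^{-(L-1)}w(s)$ to $\Gamma_L(\Madd)^{L-1}$. For odd $L$, use $(12)^{(L-1)/2}1$, of weight $\theta^{L-1}$. For even $L$, use $(12)^{(L-2)/2}11$ and $(12)^{L/2}$, of weights $\theta^{L-2}$ and $\theta^L/d$. Therefore
\[
\gamma_L/2\le\Gamma_L(\Madd)\le8\gamma_L ,
\]
and Lemma~\ref{lem:threshold} proves part 2.

For part 3, $\theta=d$ gives $d\le\gamma_L\le2d$ and $e=(1,1)^\top$. Let $Cd\le n\le cd^2$. By part 2 and \eqref{eq:kernel}, $\frac12\le\delta(\norm{\Mh}_*+\sqrt2)$. Hence $\norm{\Mh}_*^2\ge(8\delta)^{-2}\ge cn/d$. The words $1\cdots12$ and $21\cdots1$, together with \eqref{eq:memorize}, give
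\[
(cn/d)^{L-2}\,d\,\big(\norm{\Mh u}^2+\norm{\Mh^\top u}^2\big)\le(Cn/d)^{L-1}.
\]
Finally, $|\inner{\Mh}{\Madd}|\le(\norm{\Mh u}^2+\norm{\Mh^\top u}^2)^{1/2}$. After enlarging $C$, we obtain
\[
\Lbar(\Mh)\ge1-2\inner{\Mh}{\Madd}\ge1-C^L\sqrt n/d. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
By \eqref{eq:words}, $\Gamma_2(M)\le(1+\theta^2/d)^2\norm M_*^2$ and $\Gamma_L(M)\le4\max\{1,\theta^2\}\norm M_*^2$. Lemma~\ref{lem:compare} then gives sufficiency. For necessity, note that $\gamma_2=1+\theta^2/d$, and that $\gamma_L\ge\theta^{2/3}$ for $L\ge3$ and $\theta\ge1$. If the stated condition fails, then $\gamma_L\to\infty$ along a subsequence. At $n=\lfloor cd\gamma_L\rfloor$, the loss on $\Madd$ is at least $1/4$ although $d/n\to0$.
\end{proof}

\section{Result for Positive Targets}

We now prove Theorem~\ref{thm:hurts}. In this section $\theta=d$ and $p=2-2/L$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $L$ and $\rho$. By homogeneity we assume $u^\top M^*u=1$, so that $1\le\norm{M^*}_F\le\norm{M^*}_*\le\rho$.

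Theorem~\ref{thm:F} is too coarse here. The cost $T$ is of order $d^2$, while generalization is decided by terms of order $d$. The argument below rests on the following trade. The leading term of $T$ is $Ld^2(u^\top Mu)^p$, so lowering the mean prediction by one saves order $d$. The resulting training residuals can be memorized at a cost of order $d^{2/L}(n/d)^{p/2}$. The saving is the larger of the two when $n\ll d^{2-1/(L-1)}$.

\subsection{Additive Estimates for the Trace}

\begin{lemma}\label{lem:lower}
For any network with $M=E(\W)$, let $\ell=\norm{M-M^*}_\theta$ and $\omega=\max\{\norm{Mu}\norm{M^\top u},\norm M_2\}$. Then
\[
T(\W)\ge Ld^2-2Ld(\ell+4L\delta\omega)+\tfrac12R(\W).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:add}, it suffices to show $T_{\bar A}\ge Ld^2-2Ld(\ell+4L\delta\omega)$. This is trivial unless $\ell+4L\delta\omega\le d/2$, which we assume. Put $m=u^\top Mu$ and $h=4\delta\omega/d$. Then $m\ge1-\ell/d\ge1/2$ and $Lh\le1/2$.

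The matrices $J_j=X_{j-1}\bar A^\top Y_j$ satisfy $J_1\cdots J_L=(\bar A^\top M)^{L-1}\bar A^\top$. By AM--GM and submultiplicativity,
\begin{equation}\label{eq:chain}
T_{\bar A}=\sum_j\norm{J_j}_F^2\ge L\,\big|u^\top(\bar A^\top M)^{L-1}\bar A^\top u\big|^{2/L}.
\end{equation}
Write $\bar A^\top=d(uu^\top+H)$, where $\norm H_2\le\delta/d$. Since $\omega\ge m\ge1/2$,
\[
\norm H_2\le h,\qquad \norm H_2\norm M_2\le hm,\qquad \norm H_2\norm{Mu}\norm{M^\top u}\le hm^2 .
\]
Take out the factor $d^L$ from the scalar in \eqref{eq:chain}, and expand its $L$ factors $uu^\top+H$. The term without $H$ is $m^{L-1}$. Every other term splits at its copies of $uu^\top$ into scalars. Apart from $u^\top u=1$ and $u^\top Mu=m$, these have one of the following forms, with $k\ge1$:
\begin{align*}
|u^\top M(HM)^ku|&\le m^{k+1}h^k, & |u^\top(HM)^ku|&\le m^kh^k,\\
|u^\top(HM)^{L-1}Hu|&\le m^{L-1}h^L, & |u^\top(MH)^ku|&\le m^kh^k .
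\end{align*}
Each bound has one factor $m$ per copy of $M$ and one factor $h$ per copy of $H$. So the expansion is at least
\[
m^{L-1}\big(2-(1+h)^L\big)\ge m^{L-1}(1-2Lh).
\]
Since $0\le1-2Lh\le1$ and $2/L\le1$, we conclude that
\[
T_{\bar A}\ge Ld^2m^p(1-2Lh)\ge Ld^2(1-\ell/d)^2(1-2Lh)\ge Ld^2(1-2\ell/d-2Lh). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Let $0\le\eta\le1/2$, and let $Z$ satisfy $Zu=Z^\top u=0$ and $\norm Z_*\le d$. Then
\[
F\big((1-\eta)M^*+Z\big)\le Ld^2(1-\eta)+C\big(d+d^{2/L}\norm Z_*^p\big).
\]
\end{lemma}

\begin{proof}
Put $m=1-\eta$, $z=M^*u$ and $w=M^{*\top}u$. Then $u^\top z=u^\top w=1$ and $\norm z,\norm w\le\rho$. Write
\[
mM^*+Z=m\,zw^\top+D,\qquad D=m(M^*-zw^\top)+Z .
\]
We have $Du=D^\top u=0$, and $s\triangleq\norm D_*\le\rho+\rho^2+\norm Z_*\lesssim d$. For $1\le j\le L-1$, rescaling the SVD of $D$ gives $D=P_jS_j$ with $P_j^\top u=0$, $S_ju=0$, and
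\[
\norm{P_j}_F^2=d(s/d)^{2(L-j)/L},\qquad \norm{S_j}_F^2=d(s/d)^{2j/L}.
\]
This is possible because the two numbers have product $s^2$. Use the factor system
\[
Y_j=\begin{pmatrix}m^{1-j/L}z&P_j\end{pmatrix},\qquad
X_j=\begin{pmatrix}m^{j/L}w^\top\\ S_j\end{pmatrix}.
\]
For $1\le j\le L$, the $j$th term of $R$ is at most
\[
\big(\rho^2+d(s/d)^{2(L-j)/L}\big)\big(\rho^2+d(s/d)^{2(j-1)/L}\big)\lesssim d+d^{2/L}s^p ,
\]
with the convention $0^0=1$. Hence $R\lesssim d+d^{2/L}\norm Z_*^p$. The $j$th term of $T_{\bar A}$ equals
\[
d^2\norm{Y_j^\top u}^2\norm{X_{j-1}u}^2+2d\,(Y_jY_j^\top u)^\top\bar G\,(X_{j-1}^\top X_{j-1}u)+\norm{Y_j^\top\bar GX_{j-1}^\top}_F^2 .
\]
The first summand is $d^2m^p\le d^2(1-\eta)$. The vectors $Y_jY_j^\top u$ and $X_{j-1}^\top X_{j-1}u$ have norm at most $\rho$, so the second summand is at most $2d\delta\rho^2$. The third summands add up to at most $\delta^2R$. Now apply \eqref{eq:add} and Lemma~\ref{lem:glue}.
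\end{proof}

\subsection{Generalization Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:hurts}]
Let $\ell$ and $\omega$ be the quantities of Lemma~\ref{lem:lower} for $\Wh$, so that $\Lbar(\Mh)=\ell^2$.

\emph{Lower bound.} For $L=2$ we have $N=d$, and the range $Cd\le n\le cN$ is empty. Let $L\ge3$, so that $p>1$, and set
\[
\tau=d\,\delta^{p/(p-1)}\asymp(N/n)^{\frac{L-1}{L-2}} .
\]
This choice gives $\tau/\delta\le d$ and $d^{2/L}(\tau/\delta)^p=d\tau$.

We have $\norm b^2=nQ(M^*)\lesssim nd^2$ and $n\le cN\le c_0d^2$. So Lemma~\ref{lem:event}(b) provides an interpolating $Z_0$ with $Z_0u=Z_0^\top u=0$ and $\norm{Z_0}_*\lesssim d/\delta$. Let $\eta=\varepsilon\tau/d$ for a small constant $\varepsilon$. The matrix $(1-\eta)M^*+\eta Z_0$ interpolates, and $\norm{\eta Z_0}_*\lesssim\varepsilon\tau/\delta\le\varepsilon d$. For small $\varepsilon$, Lemma~\ref{lem:upper} applies and gives
\[
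T(\Wh)\le Ld^2-L\varepsilon d\tau+Cd+C\varepsilon^pd\tau\le Ld^2-\varepsilon d\tau+Cd ,
\]
where the last step uses $p>1$ and $\varepsilon$ small.

On the other hand, $\norm{\Mh}_2\le\rho+\ell$, so $\omega\le(\rho+\ell)^2$. Lemma~\ref{lem:lower} gives
\[
T(\Wh)\ge Ld^2-Cd(1+\ell^2).
\]
Hence $1+\ell^2\gtrsim\tau$. If $n\le cN$ with $c$ small enough, then $\tau$ exceeds any prescribed constant. It follows that $\ell^2\gtrsim\tau$ and $\ell^2\ge\rho^2\ge\norm{M^*}_F^2$. This proves both lower bounds.

\emph{Upper bound.} Let $L\ge2$ and $n\ge CN$. All costs below are those of $\Wh$. Lemma~\ref{lem:upper} with $\eta=0$ and $Z=0$ gives
\begin{equation}\label{eq:truth}
T\le Ld^2+Cd .
\end{equation}
By \eqref{eq:mult}, this implies $T_{uu^\top}\lesssim1$. Define $\nu\ge0$ by $R=d^{2/L}\nu^p$. Multiplying together the $L$ terms of $R$, and then those of $T_{uu^\top}$, yields
\[
\prod_{j=1}^{L-1}\norm{Y_j}_F^2\norm{X_j}_F^2\le\frac{R^L}{d^2}=\nu^{2(L-1)},\qquad
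\prod_{j=1}^{L-1}\norm{Y_j^\top u}^2\norm{X_ju}^2\lesssim1 .
\]
For each $1\le j\le L-1$ we have
\[
\norm{\Mh}_*\le\norm{Y_j}_F\norm{X_j}_F,\qquad
\norm{\Mh u}\norm{\Mh^\top u}\le\norm{Y_j}_F\norm{X_j}_F\norm{Y_j^\top u}\norm{X_ju}.
\]
Taking geometric means over $j$ gives $\norm{\Mh}_*\le\nu$ and $\omega\lesssim\nu$. By \eqref{eq:kernel}, $\ell\le\delta(\nu+\rho)$.

Put $t=\delta\nu$. Comparing Lemma~\ref{lem:lower} with \eqref{eq:truth} gives $R\lesssim d(1+t)$. Therefore
\[
t^{2(L-1)}=\frac{\delta^{2(L-1)}R^L}{d^2}\lesssim\delta^{2(L-1)}d^{L-2}(1+t)^L\asymp(N/n)^{L-1}(1+t)^L .
\]
If $t\ge1$, then $(1+t)^L\le2^Lt^{2(L-1)}$, which forces $n\lesssim N$. So for $n\ge CN$ with $C$ large we have $t<1$, and the display gives $t^2\lesssim N/n$. Since $N\ge d$, we conclude that $\ell^2\lesssim t^2+\delta^2\lesssim N/n$.
\end{proof}

\section{Conclusion and Future Directions}

The correspondence between flatness and the nuclear norm depends on the measurements being centered, and deep networks tolerate a much smaller mean than two-layer networks do. The lower bounds reflect no lack of information in the data. Nuclear norm minimization succeeds on the same sample, and taking differences of disjoint pairs of examples returns to the setting of \cite{gatmiry}. Assuming only that the mean is zero would not be enough, however. Multiplying each example $(A_i,b_i)$ by an independent random sign changes neither $\cL$ nor $\Lbar$. So all our results also hold for a mean-zero distribution whose covariance has a single spike.

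Two questions remain open. We have studied global minimizers of the trace, and we do not know whether label noise SGD reaches them in these examples. We also do not know the threshold for an arbitrary target, in which the four entries of $K(M^*)$ may have any relative sizes.

\appendix

\section{Proof of Lemma~\ref{lem:glue}}

\begin{proof}
The form $q$ is a sum of forms $\inner A\cdot^2$, and $\norm{Y^\top AX^\top}_F^2=\tr(A^\top YY^\top A\,X^\top X)$. So the $q$-cost is nondecreasing in each of $Y_jY_j^\top$ and $X_j^\top X_j$, in the semidefinite order. If $M=0$, take the zero network. Otherwise let $r$ be the rank of $M$.

For each $j$, replace $(Y_j,X_j)$ by $(Y_jU,U^\top X_j)$, where the columns of $U$ form an orthonormal basis of the range of $X_j$. Then repeat this with an orthonormal basis of the range of the new $Y_j^\top$. Both steps preserve the product, and neither increases the two Gram matrices. Afterwards $X_j$ has full row rank and $Y_j$ has full column rank. So the inner dimension is $r$, and $X_j$ has the same row space as $M$.

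Set $W_1=X_1$, $W_j=X_jX_{j-1}^\dagger$ for $1<j<L$, and $W_L=Y_{L-1}$. Then $W_j\cdots W_1=X_j$ for $j<L$, and $E(\W)=M$. Since $X_j$ has full row rank, the identity $W_L\cdots W_{j+1}X_j=Y_jX_j$ gives $W_L\cdots W_{j+1}=Y_j$. Padding with zeros to the widths $d_j\ge r$ leaves the cost unchanged.
\end{proof}

\section{Proof of Lemma~\ref{lem:event}}

We use the following deviation inequality.

\begin{theorem}[{\cite[Theorem 1.4]{liaw}}]\label{thm:liaw}
Let $B$ be a random matrix with $k$ independent isotropic rows of subgaussian norm at most $\kappa$, and let $\mathcal S$ be a bounded set. For every $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
\sup_{x\in\mathcal S}\big|\norm{Bx}-\sqrt k\norm x\big|\le C\kappa^2\Big(\mathbb E\sup_{x\in\mathcal S}\inner gx+t\sup_{x\in\mathcal S}\norm x\Big),
\]
where $g$ is a standard Gaussian vector.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
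We apply Theorem~\ref{thm:liaw} five times with $t=\sqrt d$. Each matrix involved has independent entries with mean zero, variance one and bounded subgaussian norm, so $\kappa\le C$.

(a) First take the matrix with rows $\operatorname{vec}(G_i)^\top$, and let $\mathcal S$ be the unit ball of the nuclear norm. The expected spectral norm of a $d\times d$ standard Gaussian matrix is at most $2\sqrt d$. Second, take the matrix $\sqrt n\,\bar G$ and the unit sphere of $\R^d$. For $C_0$ large enough, these two applications give
\[
\Big|\Big(\frac1n\sum_i\inner{G_i}X^2\Big)^{1/2}-\norm X_F\Big|\le\frac\delta3\norm X_*\quad\text{for all }X,
\qquad \norm{\bar G}_2\le\frac\delta3 .
\]
Thus $|\inner{\bar G}X|\le\frac\delta3\norm X_*$, and the triangle inequality gives $|V(X)^{1/2}-\norm X_F|\le\frac{2\delta}3\norm X_*$. The numbers $Q(X)^{1/2}$ and $\norm X_\theta$ are the lengths of the vectors $(V(X)^{1/2},\inner{\bar A}X)$ and $(\norm X_F,\theta u^\top Xu)$. These vectors are within distance $\delta\norm X_*$ of each other.

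(b) For $v\in\R^n$, let $G_v=\sum_iv_iG_i$. Apply the theorem on the unit sphere of $\R^n$ to the three matrices whose columns are $\operatorname{vec}(G_i)$, $G_iu$ and $G_i^\top u$. Since $n\ge d$, every unit vector $v$ satisfies
\[
\norm{G_v}_F\ge d-C\sqrt n,\qquad \norm{G_vu}\le C\sqrt n,\qquad \norm{G_v^\top u}\le C\sqrt n .
\]
Let $\Pi=I-uu^\top$. If $n\le c_0d^2$ with $c_0$ small, then
\[
\norm{\Pi G_v\Pi}_F\ge\norm{G_v}_F-\norm{G_vu}-\norm{G_v^\top u}\ge d/2 .
\]
So the map $Z\mapsto(\inner{\Pi G_i\Pi}Z)_{i\le n}$ is onto $\R^n$, and its $n$ singular values are at least $d/2$. The preimage $Z$ of $b$ with least Frobenius norm satisfies $Z=\Pi Z\Pi$ and $\norm Z_F\le2\norm b/d$. Hence $\inner{A_i}Z=b_i$ and $\norm Z_*\le\sqrt d\norm Z_F\le2\norm b/\sqrt d$.
\end{proof}

\section{Other Omitted Proofs}\label{app:other}

\subsection{Existence of a Flattest Interpolator}

If $b=0$, the zero network is a flattest interpolator. Otherwise the nuclear norms of interpolating matrices are bounded away from zero. Take a sequence of interpolating networks along which $T$ tends to its infimum. By \eqref{eq:add}, the products $\norm{Y_j}_F\norm{X_{j-1}}_F$ are bounded above. The products $\norm{Y_j}_F\norm{X_j}_F$ are bounded away from zero.

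Starting from $X_0=I$, induction on $j$ shows that every $Y_j$ is bounded and every $\norm{X_j}_F$ is bounded away from zero. Starting from $Y_L=I$, the same argument shows that every $X_j$ is bounded. So a subsequence of the factor systems converges to a factor system of an interpolating matrix, and its cost is the infimum. Lemma~\ref{lem:glue} turns it into a flattest interpolator.

\subsection{Recovery by Nuclear Norm Minimization}

We follow the argument of \cite{recht}. Let $M^*$ have rank $r$, and let $M^*+H$ be an interpolating matrix of least nuclear norm. Obtain $H_2$ by projecting $H$ on the left and right onto the orthogonal complements of the column and row spaces of $M^*$. Then $H_1=H-H_2$ has rank at most $2r$ and $\norm{H_1}_F\le\norm H_F$. Also,
\[
\norm{M^*}_*\ge\norm{M^*+H}_*\ge\norm{M^*}_*+\norm{H_2}_*-\norm{H_1}_* .
\]
Hence $\norm H_*\le2\norm{H_1}_*\le2\sqrt{2r}\norm H_F$. By \eqref{eq:kernel}, $\norm H_F\le2\sqrt{2r}\,\delta\norm H_F$. This forces $H=0$ once $n>8C_0^2rd$.

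\end{document}
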